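\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\mX}{\mathbf X}
\newcommand{\mY}{\mathbf Y}
\newcommand{\mE}{\mathbf E}
\newcommand{\mV}{\mathbf V}
\newcommand{\mW}{\mathbf W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{span}

\title{High-Dimensional Partial Least Squares under Deflation:\\ Exact Dynamics and Infinite Cascades of Outliers}
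\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial Least Squares (PLS) is usually run with deflation: each score is regressed out of the data before the next one is computed. When the sample size and both dimensions are proportional, existing spectral results describe the first step, or the variant PLS-SVD, whose number of outliers is at most the latent dimension. We ask how many outlying components a single latent factor produces once the data are deflated. In a spiked model with joint and individual factors, we obtain the almost sure limits of the successive components of PLS regression (PLS2) and of Wold's Mode~A from an explicit finite-dimensional recursion. For PLS2, the answer can be infinite. Just above the detection threshold, an explicit multiplier separates three regimes: one outlier; infinitely many outliers, accumulating geometrically at the bulk edge; and an amplification that makes the phase transition discontinuous. A strong factor of strength $\theta$ present only in the responses yields $\log\theta/|\log(n/p)|+\mathcal O(1)$ components above any fixed level beyond the edge, and order $\sqrt\theta$ components when $n/p\to1$. In contrast, Mode~A removes the duplicate of a strong joint factor that PLS-SVD retains.
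\end{abstract}

\section{Introduction}

Partial Least Squares (PLS) summarizes two matrices $\mX\in\R^{n\times p}$ and $\mY\in\R^{n\times q}$, observed on the same $n$ samples, by a short list of components of large covariance. Set $\mX_1=\mX$ and $\mY_1=\mY$. Step $k$ computes the largest squared singular value $\hat\xi_k$ of $\mX_k^\top\mY_k$, its unit singular vectors $\hat u_k,\hat v_k$, and the scores $\hat t_k=\mX_k\hat u_k$, $\hat s_k=\mY_k\hat v_k$. The data are then deflated. With $\Pi_t=I-tt^\top/\|t\|^2$, the three classical rules are \cite{wegelin}
\[
\begin{array}{lll}
\text{PLS-SVD:} & \mX_{k+1}=\mX_k\Pi_{\hat u_k}, & \mY_{k+1}=\mY_k\Pi_{\hat v_k},\\[2pt]
\text{PLS2:} & \mX_{k+1}=\Pi_{\hat t_k}\mX_k, & \mY_{k+1}=\mY_k,\\[2pt]
\text{Mode A:} & \mX_{k+1}=\Pi_{\hat t_k}\mX_k, & \mY_{k+1}=\Pi_{\hat s_k}\mY_k.
\end{array}
\]
PLS2 is the NIPALS algorithm for multi-response regression \cite{hoskuldsson}. It is often written with $\mY_k$ also multiplied by $\Pi_{\hat t_k}$, which does not change the cross-products. We work in the following regime.

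\begin{assumption}[High-dimensional asymptotic regime]\label{ass:regime}
As $n\to\infty$, $n/p\to a$ and $n/q\to b$, where $a,b\in(0,\infty)$. The index $k$ is fixed in this limit.
\end{assumption}

For low-rank signals in noise, the squared singular values of $\mX^\top\mY$ form a bulk with a right edge $\xi_+$. We call the $k$th component an \emph{outlier} if $\lim_n\hat\xi_k>\xi_+$. L\'eger and Chatelain \cite{lc} showed that, for PLS-SVD, a factor present in one matrix creates at most one outlier, and a joint factor creates at most two. They expect the other schemes to inherit these effects through interlacing, and they leave their analysis to future work.

Interlacing, however, leaves some room. For PLS2, the kernel $\mathbf K_k=\mX_k^\top\mY_k\mY_k^\top\mX_k$ satisfies
\begin{equation}\label{eq:kernel}
\mathbf K_{k+1}=\mathbf K_k-\hat\xi_k\hat u_k\hat u_k^\top+\hat\xi_k\hat\gamma_k\hat\gamma_k^\top,
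\qquad \hat\gamma_k=\frac{\mX_k^\top\hat t_k}{\|\hat t_k\|^2}-\hat u_k,
\end{equation}
because $\mX_{k+1}=\mX_k(I-\hat u_k(\hat u_k+\hat\gamma_k)^\top)$. Each step removes one eigenvalue and plants a new rank-one perturbation, which depends on the noise. The number of outliers \emph{present} cannot increase, but this does not bound the number \emph{extracted}. We therefore ask:
\begin{center}
\emph{How many outlying components can one latent factor produce?}
\end{center}

\subsection{Related Works}

\paragraph{Spiked cross-covariance matrices.}
The bulk law is described in \cite{swain}. The closest works are \cite{lc} and that of Mergny and Zdeborov\'a \cite{mz}. They determine the Baik--Ben~Arous--P\'ech\'e (BBP) transition \cite{bbp}, the outliers and the alignments for $\mX^\top\mY$. Missing entries are treated in \cite{missing}. These results concern the undeflated matrix. Corollary~3.1 of \cite{mz} covers one step of Mode~A, and an extension to several steps is suggested there but not carried out.

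\paragraph{Deflation and Krylov methods.}
With one response, PLS is a Krylov method \cite{helland}, equivalent to conjugate gradients. Its successive components therefore need not correspond to distinct latent causes; see \cite{lp} for a recent discussion. Conjugate gradients on sample covariance matrices have deterministic asymptotics \cite{dt,pt,ding}, and this analogy suggests the rates in Theorem~\ref{thm:strong}. When $q$ is proportional to $n$, each step instead solves a large eigenvalue problem with its own phase transition.

\paragraph{Discontinuous transitions and operator methods.}
Discontinuous BBP transitions for a single random matrix are studied in \cite{bocchi,casaburi}. The discontinuity found here is created by iterating a continuous transition. Our proofs use strong convergence of Gaussian matrices \cite{male,fsw}. They also use the idea of bounding a free operator by completing squares in creation operators, which underlies Lehner's formula \cite{lehner}; see \cite{kunisky,fock} for recent developments. Our main technical observation is that the equality case of such a bound makes the operator model stable under deflation.

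\subsection{Summary of Contributions}

\begin{itemize}
\item \textbf{Limits of the successive components.} An explicit recursion gives the limiting covariance and latent alignment of each component of PLS2 and Mode~A (Theorem~\ref{thm:limit}). The signal may have any finite rank. We require a simplicity condition, which is automatic for a single factor. Steps taken at the bulk edge are included.
\item \textbf{Infinite cascades.} Near the threshold, PLS2 multiplies the excess signal strength by an explicit number $\chi$ at each step (Theorem~\ref{thm:weak}). If $0<\chi<1$, \emph{every} component is an outlier. This occurs for independent $\mX$ and $\mY$ with $p=q$ and $n/p>4(\sqrt2-1)$.
\item \textbf{A discontinuous transition.} If $\chi>1$, a factor arbitrarily close to the threshold, and above it, is amplified to a fixed size. Below the threshold, no component is an outlier.
\item \textbf{Strong factors.} We count the components that a strong response-specific factor pushes above a given level. The count is sharp up to an additive constant if $a\ne1$, and up to a multiplicative constant if $a=1$ (Theorem~\ref{thm:strong}).
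\item \textbf{Comparison of the schemes.} The same joint factor can give one outlier for Mode~A, two for PLS-SVD, and arbitrarily many for PLS2 (Proposition~\ref{prop:compare}).
\end{itemize}

\paragraph{Outline of the paper.}
Section~\ref{sec:model} presents the model. Section~\ref{sec:analysis} states the recursion and its consequences, Section~\ref{sec:compare} compares the three schemes, and Section~\ref{sec:discussion} concludes. The longer proofs are in the appendices.

\section{Model for Deflation Analysis}\label{sec:model}

\subsection{General Notations}
Bold letters denote matrices whose size grows with $n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the order on symmetric matrices. For $C\succeq0$ with pseudo-inverse $C^\dagger$, the range $\ran C$ carries the inner product
\[
\ip{y}{y'}_C=y^\top C^\dagger y',\qquad \|y\|_C^2=\ip yy_C .
\]
The coordinate of $y$ along a unit vector $g$ is $y_g$. The letter $c$ denotes positive constants that may change from line to line, and $f\asymp f'$ means that $f/f'$ lies between two positive constants.

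\subsection{Signal-Plus-Noise Model}
We absorb the factors $p^{-1/2}$ and $q^{-1/2}$ into the data and consider
\begin{equation}\label{eq:model}
\mX=\mV\mathbf P^\top+\mE,\qquad \mY=\mV\mathbf R^\top+\mathbf F .
\end{equation}
The noise matrices $\mE$ and $\mathbf F$ are independent, with i.i.d.\ entries of laws $\mathcal N(0,1/p)$ and $\mathcal N(0,1/q)$.

\begin{assumption}\label{ass:signal}
The matrices $\mV\in\R^{n\times r}$, $\mathbf P\in\R^{p\times r}$ and $\mathbf R\in\R^{q\times r}$ are deterministic, $r$ is fixed, $\mV^\top\mV=I_r$, and
$\mathbf P^\top\mathbf P\to\Theta_X$, $\mathbf R^\top\mathbf R\to\Theta_Y$.
\end{assumption}

The matrices $\Theta_X,\Theta_Y\succeq0$ may be singular and need not commute. Taking for $\mV$ a basis of all joint and individual scores gives the model of \cite{lc} with convergent parameters; our $a,b$ are their $\beta_p,\beta_q$. A \emph{single factor} means $r=1$, with scalar strengths $\theta_X,\theta_Y$. It is specific to $\mX$ if $\theta_Y=0$, and specific to $\mY$ if $\theta_X=0$.

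We recall the known description of the first step. Put
\[
\xi(\lambda)=\frac{(\lambda+1)(\lambda+a)(\lambda+b)}{\lambda^2},\qquad
P(\lambda)=\lambda^3\xi'(\lambda)=\lambda^3-(ab+a+b)\lambda-2ab,
\]
and let $\tau$ be the positive root of $P$. The limiting distribution of the squared singular values of $\mX^\top\mY$ has right edge $\xi_+=\xi(\tau)$ \cite[Proposition 2.1]{mz}. A single factor has effective strength $\lambda=(1+\theta_X)(1+\theta_Y)-1$, and it creates an outlier at $\xi(\lambda)$ exactly when $\lambda>\tau$ \cite{lc}. We will use that $\tau^2>ab+a+b$ and that
\begin{equation}\label{eq:P}
P(\lambda)=(\lambda+a)(\lambda^2-b)-a(1+\lambda)(\lambda+b)
=\frac{(\lambda^2-a)(\lambda^2-b)-ab(1+\lambda)^2}{\lambda}.
\end{equation}

\section{Analysis of Deflated PLS in the High-Dimensional Regime}\label{sec:analysis}

Assumptions~\ref{ass:regime} and~\ref{ass:signal} hold from now on.

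\subsection{Deterministic recursion}

Deflation uses vectors that depend on the noise, so the deflated matrices do not follow \eqref{eq:model}. Nevertheless, each step can be accounted for by adding two dimensions to the latent space.

\begin{definition}[Deflation recursion]\label{def:rec}
A \emph{state} is a triple $(C,D,H)$ of positive semidefinite matrices on a Euclidean space $V$. The first state is $(I+\Theta_X,I+\Theta_Y,0)$ on $V_1=\R^r$. One step consists of the following operations.
\begin{enumerate}
\item Put $G(\mu)=D+\frac{\mu}{\mu+b}H$ and
$\lambda=\min\{\mu\ge\tau:\ \lambda_{\max}(CG(\mu))\le1+\mu\}$.
\item If $\lambda=\tau$, put $x=0$. Otherwise choose $x\in V$ such that
\begin{equation}\label{eq:x}
CG(\lambda)x=(1+\lambda)x,\qquad
x^\top Dx+\frac{\lambda^2-b}{(\lambda+b)^2}\,x^\top Hx=\frac{(1+\lambda)P(\lambda)}{\lambda^2(\lambda+b)}.
\end{equation}
\item Add two orthonormal directions $g,h$ to $V$. Extend $C$ and $D$ by the identity and $H$ by zero. Define $t=x+t_gg+t_hh$ by
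\begin{equation}\label{eq:t}
t_g=\frac{\sqrt a\,(1+\lambda)}{\lambda},\qquad t_h=\frac{\sqrt b\,\delta}{\lambda},\qquad
\delta=\lambda\sqrt{\frac{x^\top Dx+t_g^2}{\lambda^2-b}},
\end{equation}
and put $w=t-\sqrt a\,g$, $\ d=Dt/\delta$, $\ z=d+\sqrt b\,h$.
\item The next state has $C'=\Pi_t(C-ww^\top)\Pi_t$ and
\[
(D',H')=\begin{cases}(D-dd^\top,\ H+zz^\top)&\text{for PLS2},\\
(\Pi_z(D-dd^\top)\Pi_z,\ 0)&\text{for Mode A}.\end{cases}
\]
\end{enumerate}
Quantities at step $k$ carry the index $k$. A step is \emph{simple} if $\lambda=\tau$ or if the eigenvalue in \eqref{eq:x} is simple. The sign of $x$ is irrelevant.
\end{definition}

At every step,
\begin{equation}\label{eq:ids}
t^\top Dt=\delta^2,\qquad x^\top Hx+(1+b/\lambda)^2\delta^2=\xi(\lambda),\qquad \|w\|_C=1 .
\end{equation}
The first identity restates \eqref{eq:t}. By \eqref{eq:P}, the second is equivalent to the normalization in \eqref{eq:x}. Since $(1+\lambda)\|x\|_C^2=x^\top G(\lambda)x$, these two give $(1+\lambda)(\|x\|_C^2+t_h^2)=\lambda\xi(\lambda)/(\lambda+b)-t_g^2$, and the third follows from $w_g=\sqrt a/\lambda$. In particular, the next state is positive semidefinite.

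\begin{theorem}[Limits of the components]\label{thm:limit}
Consider PLS2 or Mode~A, and suppose that steps $1,\dots,k$ of the recursion are simple. Then, almost surely,
\[
\hat\xi_k\longrightarrow\xi_k:=\xi(\lambda_k),\qquad
\frac{\|\mV^\top\hat t_k\|^2}{\|\hat t_k\|^2}\longrightarrow\zeta_k:=\frac{\|\mathrm{proj}_{V_1}t_k\|^2}{\|t_k\|^2}.
\]
All steps are simple if $(I+\Theta_X)(I+\Theta_Y)$ has at most one eigenvalue above $1+\tau$, counted with multiplicity.
\end{theorem}
\begin{proof}
We represent the limit of the data by operators built from two isometries, and show that deflation preserves this form. See Appendix~\ref{app:limit}.
\end{proof}

Thus the $k$th component is an outlier exactly when $\lambda_k>\tau$. The next result shows that deflation creates no outlier from noise alone, and that the components of PLS2 always approach the bulk eventually.

\begin{proposition}[Return to the bulk]\label{prop:return}
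\leavevmode
\begin{enumerate}
\item[(i)] For both schemes, if $\lambda_k=\tau$, then $\lambda_j=\tau$ and $\zeta_j=0$ for all $j\ge k$.
\item[(ii)] For PLS2, with constants depending only on $a$ and $b$,
\begin{equation}\label{eq:energy}
\lambda_k-\tau\le c\,t_k^\top(\Theta_X+\Theta_Y)t_k,
\end{equation}
where $\Theta_X,\Theta_Y$ are extended by zero, and
$\sum_k(\lambda_k-\tau)\le c\,(1+\|\Theta_X\|)\Tr(\Theta_X+\Theta_Y)$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:return}. \end{proof}

\subsection{Components due to a factor near the threshold}

Call a pair $(\Theta_X^c,\Theta_Y^c)$ \emph{critical} if the largest eigenvalue of $(I+\Theta_X^c)(I+\Theta_Y^c)$ is simple and equal to $1+\tau$. Let $y$ be an associated eigenvector and put $\theta=\|y\|^2/\|y\|^2_{I+\Theta_X^c}-1$. For a single factor, $\theta$ is just its strength in $\mX$. Define the \emph{multiplier}
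\begin{equation}\label{eq:chi}
\chi=-1+\frac{2b\,\bigl[\theta(\tau^3+ab)-a\tau(\tau+b)\bigr]^2}{\tau^3(\tau^2-a)(\tau^4-ab^2)} .
\end{equation}

\begin{theorem}[Three regimes at the threshold]\label{thm:weak}
Fix a critical pair with $\chi\notin\{0,1\}$. For all $(\Theta_X,\Theta_Y)$ close enough to it and such that $\lambda_1>\tau$, PLS2 behaves as follows.
\begin{enumerate}
\item[(i)] If $\chi<0$, only the first component is an outlier.
\item[(ii)] If $0<\chi<1$, every component is an outlier. More precisely, $\xi_1>\xi_2>\dots>\xi_+$ and
\[
\xi_k-\xi_+\sim c_\infty\,\chi_\infty^{2k}\qquad(k\to\infty)
\]
for some $c_\infty>0$ and $\chi_\infty\in(0,1)$. As $(\Theta_X,\Theta_Y)$ tends to the critical pair, $\chi_\infty\to\chi$.
\item[(iii)] If $\chi>1$, there is an index $K\asymp\log\frac1{\lambda_1-\tau}$ such that
\[
\xi_+<\xi_1<\dots<\xi_K,\qquad \xi_K\ge\xi_++c,\qquad\zeta_K\ge c .
\]
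These constants depend only on $a$, $b$ and the critical pair.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:weak}. \end{proof}

In all three cases, PLS-SVD has exactly one outlier. In case (iii), both $\sup_k\xi_k$ and $\sup_k\zeta_k$ jump at the threshold, since they equal $\xi_+$ and $0$ whenever $\lambda_1=\tau$. All three regimes already occur when the two matrices share no factor.

\begin{corollary}[A factor specific to $\mX$]\label{cor:X}
Let $r=1$, $\theta_Y=0$, and let $\theta_X>\tau$ be close enough to $\tau$. Theorem~\ref{thm:weak} applies with
\[
\chi=-1+\frac{2b\tau(\tau^2-a)}{\tau^4-ab^2}.
\]
For every $a$, each of the three regimes occurs for some $b$. Moreover:
\begin{enumerate}
\item[(i)] If $a=b$, there is one outlier for $a<4(\sqrt2-1)$, and there are infinitely many for $a>4(\sqrt2-1)\approx1.66$.
\item[(ii)] If $a=1$, let $b_0=(37+7\sqrt{41})/64\approx1.28$. There is one outlier for $b<b_0$, there are infinitely many for $b_0<b<3$, and the transition is discontinuous for $b>3$.
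\end{enumerate}
\end{corollary}
\begin{proof}
Put $\theta=\tau$ in \eqref{eq:chi}. As $b\to0$, $\tau^2\to a$ and $\chi\to-1$. As $b\to\infty$, $\tau^2\sim(1+a)b$ and $\chi\to\infty$. If $a=b$, then $a=\tau^2/(\tau+2)$ and $\chi=(\tau^2-8)/(\tau^2+4\tau+8)$. If $a=1$, then $b=\tau(\tau-1)/2$ and $\chi=4(\tau-1)^2/(3\tau-1)-1$. The latter is increasing for $\tau>1$, vanishes at $\tau=(11+\sqrt{41})/8$, and equals $1$ at $\tau=3$.
\end{proof}

\begin{remark}[Amplification in one step]
Take $a=1$ and $b=10$, so that $\tau=5$ and $\xi_+=21.6$. For $\theta_X=6$ and $\theta_Y=0$, the recursion gives $\lambda_1=6$ and $\lambda_2\approx8.07$, the positive root of $81\mu^3-356\mu^2-2235\mu-1350$. Hence $\xi_1\approx21.78$ and $\xi_2\approx22.83$. Removing the only outlier creates a new one almost seven times as far from the edge.
\end{remark}

\subsection{Components due to a strong response-specific factor}

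A second mechanism operates far above the threshold. PLS2 removes only scores of $\mX$, so it needs many steps to exhaust a strong factor of $\mY$.

\begin{theorem}[Number of spurious components]\label{thm:strong}
Let $r=1$, $\theta_X=0$ and $\theta_Y=\theta$, so that $\mX$ is pure noise. Fix a level $\xi_*>\xi_+$, and let $\mathcal N(\theta)$ be the number of PLS2 components with $\xi_k>\xi_*$. As $\theta\to\infty$,
\[
\mathcal N(\theta)=\frac{\log\theta}{|\log a|}+\mathcal O(1)\quad\text{if }a\ne1,
\qquad\qquad \mathcal N(\theta)\asymp\sqrt\theta\quad\text{if }a=1 .
\]
The constants depend only on $a$, $b$ and $\xi_*$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:strong}. \end{proof}

\section{PLS2 versus Mode A and PLS-SVD}\label{sec:compare}

We now consider one partially aligned joint factor, for which \cite{lc,mz} found that PLS-SVD can duplicate the outlier.

\begin{proposition}[One factor, three different counts]\label{prop:compare}
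Let $r=2$, $\Theta_X=\theta_Xe_Xe_X^\top$ and $\Theta_Y=\theta_Ye_Ye_Y^\top$, where $e_X,e_Y$ are unit vectors with a fixed inner product $\rho\in(0,(1+\tau)^{-1/2})$. If $\theta_X$ and $\theta_Y$ are large enough, then Mode~A has exactly one outlier, PLS-SVD has exactly two, and PLS2 has at least $c\log\theta_Y$, where $c=c(a,b,\rho)>0$.
\end{proposition}
\begin{proof}
Let $\theta_X,\theta_Y\to\infty$. Since $C_1D_1/(\theta_X\theta_Y)\to\rho\,e_Xe_Y^\top$, the first step is simple, $\lambda_1\sim\rho^2\theta_X\theta_Y$, and $x_1/\|x_1\|\to e_X$ for a suitable sign. The determinant shows that the other eigenvalue of $C_1D_1$ tends to $\rho^{-2}>1+\tau$. The eigenvalues of $C_1D_1-I$ are the roots of
\[
\lambda^2-(\theta_X+\theta_Y+\rho^2\theta_X\theta_Y)\lambda+(1-\rho^2)\theta_X\theta_Y ,
\]
and the outliers of PLS-SVD correspond to the roots above $\tau$ \cite[Theorem 2.1]{mz}. So there are two.

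At the first step, \eqref{eq:x} and \eqref{eq:t} give $\delta^2\sim x^\top Dx\sim\lambda$ and $\|x\|^2\sim\theta_X$. Also $\Pi_{e_X}x=\Pi_{e_X}Dx/(1+\lambda)\to0$. Therefore
\[
w=(1+o(1))\sqrt{\theta_X}\,e_X+o(1),\qquad d=(1+o(1))\sqrt{\theta_Y}\,e_Y+o(1).
\]
The vectors $\Pi_tw=-\sqrt a\,\Pi_tg$ and $\Pi_zd=-\sqrt b\,\Pi_zh$ are bounded. It follows that
\[
C_2=\Pi_t+\theta_X\Pi_te_Xe_X^\top\Pi_t-\Pi_tww^\top\Pi_t=\Pi_t+o(1).
\]
For Mode~A, the same computation gives $D_2=\Pi_z+o(1)$. Hence $\lambda_2=\tau$, and Proposition~\ref{prop:return}(i) applies.

For PLS2, $C_k\preceq(1+o(1))I$ uniformly in $k\ge2$. By \eqref{eq:DH}, every nonzero $y\in\ran C_k$ orthogonal to $e_Y$ satisfies, for all $\mu\ge\tau$,
\[
y^\top G_k(\mu)y\le\Bigl(1+\frac{b\mu}{\mu+b}\Bigr)\|y\|^2<(1+\mu)\|y\|^2_{C_k}.
\]
Thus all steps are simple. Let $y_k$ be the projection of $e_Y$ on $\ran C_k$. Then $\|y_2\|^2\to1-\rho^2$, and for $k\ge2$,
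\[
\|y_{k+1}\|^2=\|y_k\|^2-\frac{\ip{y_k}{x_k}^2}{\|t_k\|^2}\ge\frac{a}{\|t_k\|^2}\|y_k\|^2\ge c\|y_k\|^2 .
\]
Lemma~\ref{lem:N} gives $e_Y^\top C_ke_Y\ge c^k$. By \eqref{eq:sigma}, $\sqrt{\xi_k}\ge c^k\sqrt{\theta_Y}-\mathcal O(1)$ for $k\ge2$, which proves the claim.
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:discussion}

The three schemes share their first component and their detection threshold, but their later components behave very differently. For PLS2, the number of components whose covariance exceeds the noise edge is not bounded by any function of the latent dimension, even when $\mX$ and $\mY$ share no factor. The largest covariance may also appear arbitrarily late in the list. Comparing successive covariances with a noise level is therefore not a valid way to count latent factors with this algorithm.

Several questions remain open. Our limits take $n\to\infty$ before $k\to\infty$, so they do not determine how many terms of an infinite cascade are visible at a given $n$. A heuristic comparison with edge fluctuations of order $n^{-2/3}$ suggests $\log n/(3|\log\chi_\infty|)$. We have not treated the boundary cases $\chi\in\{0,1\}$ or non-Gaussian noise. Finally, in Theorems~\ref{thm:weak}(iii) and~\ref{thm:strong}, we know that $\xi_k\to\xi_+$, but not whether the edge is reached in finitely many steps.

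\appendix

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Hilbert spaces in this appendix are complex, and states are complexified. By rotational invariance of the noise, we take for $\mV$ the first $r$ coordinate vectors.

\subsection{Preliminary tools}

Let $\mathcal F$ be the Hilbert space with an orthonormal basis indexed by the finite words in two letters, and let $\Omega$ be the empty word. Prefixing a letter defines two isometries $R_0,L_0$, whose ranges are orthogonal to each other and to $\Omega$. In the state $\ip\Omega{\cdot\,\Omega}$, the operators
\[
W=(I+\sqrt aR_0)(I+\sqrt aR_0)^*,\qquad W'=(I+\sqrt bL_0)(I+\sqrt bL_0)^*
\]
are free \cite{ns} and have the Mar\v{c}enko--Pastur laws with mean one and ratios $a$ and $b$. Induction on the length of words shows that $\Omega$ is cyclic for this pair. We use two published results.

\begin{lemma}[Strong convergence]\label{lem:strong}
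Let $\mW=\mE\mE^\top$ and $\mW'=\mathbf F\mathbf F^\top$. Almost surely, for every noncommutative polynomial $f$,
\[
\tfrac1n\Tr f(\mW,\mW')\to\ip\Omega{f(W,W')\Omega},\qquad \|f(\mW,\mW')\|\to\|f(W,W')\| .
\]
\end{lemma}

This is the strong asymptotic freeness of GOE and deterministic matrices \cite[Section 4.2]{fsw}, applied to two GOE matrices of size $n+p+q$ and the three block projections. The law of $(\mW,\mW')$ is invariant under orthogonal conjugation. Concentration on the orthogonal group therefore also gives, almost surely,
\begin{equation}\label{eq:iso}
f(\mW,\mW')_{ij}\to\mathbf 1_{i=j}\,\ip\Omega{f(W,W')\Omega},\qquad i,j\le r .
\end{equation}

\begin{lemma}[{\cite[Proposition 2.10.2]{dixmier}}]\label{lem:ext}
Let $\mathcal A\subset\mathcal B$ be $C^*$-algebras. Every representation of $\mathcal A$ is a subrepresentation of the restriction to $\mathcal A$ of a representation of $\mathcal B$.
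\end{lemma}

\subsection{An operator model for the data}

A \emph{realization} of a state $(C,D,H)$ in a Hilbert space $\cH\supset V$ is a pair
\[
A=XX^*,\quad B=YY^*+H,\qquad X=X_0+\sqrt a\,R,\quad Y=Y_0+\sqrt b\,L .
\]
Here $R$ and $L$ are isometries from auxiliary Hilbert spaces into $\cH$, the subspaces $V$, $\ran R$, $\ran L$ are mutually orthogonal, and $X_0X_0^*=C$, $Y_0Y_0^*=D$. On $V^\perp$, we extend $C$ and $D$ by the identity and $H$ by zero.

Singular vectors at the bulk edge need not converge, so we take limits along a free ultrafilter $\cU$ on $\mathbb N$. Let $\cH_\cU$ be the Hilbert space of bounded sequences $y_n\in\mathbb C^n$, with inner product $\lim_\cU\ip{y_n}{y_n'}$, modulo null sequences. A bounded sequence of matrices acts on $\cH_\cU$, and the norm of this operator is the $\cU$-limit of the norms. A bounded numerical sequence converges if its $\cU$-limit does not depend on $\cU$.

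\begin{lemma}\label{lem:model}
Almost surely, for every $\cU$, the first state has a realization $(A,B)$ in a space $\cH\supset\cH_\cU\supset V_1$ with the following properties. The subspace $\cH_\cU$ reduces $A$ and $B$, and their restrictions to it are induced by $\mX\mX^\top$ and $\mY\mY^\top$. Moreover, $X_0=C_1^{1/2}$ and $Y_0=D_1^{1/2}$.
\end{lemma}
\begin{proof}
Let $\mX_V$ and $\mE_V$ be the first $r$ rows of $\mX$ and $\mE$, and let $\mE_\perp$ be their common remaining rows. Almost surely, $\mX_V\mX_V^\top\to C_1$ and $\mE_V\mE_V^\top\to I$. Choose an orthogonal matrix $\mathbf O$, as a measurable function of $\mE_V$, such that
\[
(\mX_V\mX_V^\top)^{-1/2}\mX_V\mathbf O=(\mE_V\mE_V^\top)^{-1/2}\mE_V .
\]
The matrix $\tilde\mE$ with row blocks $\mE_V$ and $\mE_\perp\mathbf O$ has the law of $\mE$, and $\|\mX\mathbf O-C_1^{1/2}\tilde\mE\|\to0$. Treat $\mY$ in the same way. Up to errors that vanish in norm, we obtain $\mX\mX^\top=C_1^{1/2}\mW C_1^{1/2}$ and $\mY\mY^\top=D_1^{1/2}\mW'D_1^{1/2}$, with $(\mW,\mW')$ distributed as in Lemma~\ref{lem:strong}.

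By that lemma, $(\mW,\mW')$ induces a representation of $C^*(I,W,W')$ on $\cH_\cU$. By \eqref{eq:iso}, the subrepresentation generated by $V_1$ is $\mathcal F\otimes V_1$, with $V_1$ identified with $\Omega\otimes V_1$. On it, put $R=R_0\otimes I$ and $L=L_0\otimes I$. Extend the complementary subrepresentation to a unital representation of $C^*(R_0,L_0)$ by Lemma~\ref{lem:ext}, and let $R,L$ be the images of $R_0,L_0$ there. Take the direct sum. Since $C_1^{1/2}(I+\sqrt aR)=C_1^{1/2}+\sqrt aR$, and likewise for $D_1$, this is the required realization.
\end{proof}

\subsection{Stability under deflation}

\begin{lemma}\label{lem:step}
Let $(A,B)$ realize a state, let $\lambda$ be as in Definition~\ref{def:rec}, and put $\xi=\xi(\lambda)$.
\begin{enumerate}
\item[(i)] The spectral radius of $AB$ is at most $\xi$.
\item[(ii)] If $\lambda>\tau$, then $\xi$ is an eigenvalue of $AB$, with multiplicity at least that of $1+\lambda$ for $CG(\lambda)$ on $V$.
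\item[(iii)] Suppose that $ABt=\xi t$ and $\ip t{Bt}=\xi$. Then $t$ has the form given in steps 2 and 3 of Definition~\ref{def:rec}, for some orthonormal $g,h\perp V$. The pair $(\Pi_tA\Pi_t,B)$ realizes the next PLS2 state. If $H=0$, then $Bt$ is parallel to $z$, and $(\Pi_tA\Pi_t,\Pi_zB\Pi_z)$ realizes the next Mode~A state.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\bar C=C+\lambda RR^*$, $\bar D=G(\lambda)+\lambda LL^*$, $\bar A=(1+a/\lambda)\bar C$ and $\bar B=(1+b/\lambda)\bar D$. Expanding gives
\begin{equation}\label{eq:sos}
\begin{aligned}
\bar A-A&=\lambda^{-1}(\sqrt aX_0-\lambda R)(\sqrt aX_0-\lambda R)^*\succeq0,\\
\bar B-B&=\lambda^{-1}(\sqrt bY_0-\lambda L)(\sqrt bY_0-\lambda L)^*\succeq0 .
\end{aligned}
\end{equation}
The product $\bar C\bar D$ equals $CG(\lambda)$ on $V$, equals $1+\lambda$ on $\ran R\oplus\ran L$, and equals $1$ on the remaining subspace. So $\bar A\bar B$ has spectral radius at most $\xi$. The spectral radius of a product of two positive operators is monotone in each factor, which proves (i).

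(ii) Let $CG(\lambda)x=(1+\lambda)x$ with $x\in V$. The operator
$\Phi=\lambda^{-1}(\sqrt aRX_0^*\bar D+\sqrt bLY_0^*)$
takes values in $\ran R\oplus\ran L$. On that subspace, it transforms the squared norms of the two components by the matrix
\[
\frac1{\lambda^2}\begin{pmatrix}a&a(1+\lambda)^2\\ b&b\end{pmatrix}.
\]
This matrix has spectral radius less than one, by \eqref{eq:P}, since $P(\lambda)>0$ and $\lambda^2>a+b$. Thus $t=\sum_{j\ge0}\Phi^jx$ converges, has $V$-component $x$, and satisfies $t=x+\Phi t$. Put $s=\bar Bt/\xi$. Then $\bar As=t$. Applying $R^*$ and $L^*$ to $t=x+\Phi t$, and using $R^*\bar D=R^*$, gives
\begin{equation}\label{eq:equality}
\sqrt a\,X_0^*s=\lambda R^*s,\qquad\sqrt b\,Y_0^*t=\lambda L^*t .
\end{equation}
By \eqref{eq:sos}, $Bt=\xi s$ and $As=t$. Hence $ABt=\xi t$, and the linear map $x\mapsto t$ is injective.

(iii) Put $s=Bt/\xi$ and $u=X^*s$, so that $t=Xu$ and $\|u\|=1$. The proof of (i) gives $X^*\bar BX\preceq\xi I$ and $B^{1/2}\bar AB^{1/2}\preceq\xi I$. Therefore
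\[
\ip t{\bar Bt}\le\xi=\ip t{Bt},\qquad\ip s{\bar As}\le1=\ip s{As}.
\]
By \eqref{eq:sos}, the relations \eqref{eq:equality} hold, $t=\bar As$ and $\xi s=\bar Bt$. Thus $\bar C\bar Dt=(1+\lambda)t$. It follows that $t\in V\oplus\ran R\oplus\ran L$ and that its $V$-component $x$ satisfies $CG(\lambda)x=(1+\lambda)x$.

By \eqref{eq:equality}, $u=(\lambda+a)R^*s/\sqrt a$, so
\[
R^*t=(1+a/\lambda)(1+\lambda)R^*s=t_gu
\]
with $t_g$ as in \eqref{eq:t}. Put $\delta=\|Y_0^*t\|\ge t_g$, $v=Y_0^*t/\delta$, $g=Ru$ and $h=Lv$. Then \eqref{eq:equality} gives $t=x+t_gg+(\sqrt b\delta/\lambda)h$, and $\delta^2=\ip t{Dt}$ gives the formula for $\delta$ in \eqref{eq:t}. Next, $Y^*t=(1+b/\lambda)\delta v$. So $\ip t{Bt}=\xi$ is the second identity in \eqref{eq:ids}, which is the normalization in \eqref{eq:x}. If $\lambda=\tau$, it forces $Dx=Hx=0$, and then $x=0$.

Finally, $X_0u=w$, $Y_0v=d$ and $Yv=z$. The restrictions $R|_{u^\perp}$ and $L|_{v^\perp}$ are isometries whose ranges are orthogonal to $V\oplus\Span(g,h)$, and hence to $t$ and $z$. Since $\Pi_tXu=0$, we have $\Pi_tA\Pi_t=X'X'^*$, where
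\[
X'=X_0'+\sqrt a\,R|_{u^\perp},\qquad X_0'=\Pi_tX_0|_{u^\perp},\qquad X_0'X_0'^*=\Pi_t(C-ww^*)\Pi_t .
\]
Similarly, $B=Y'Y'^*+H+zz^*$ with $Y'=Y|_{v^\perp}$, and $Y_0'=Y_0|_{v^\perp}$ satisfies $Y_0'Y_0'^*=D-dd^*$. This is the PLS2 update. If $H=0$, then $Bt=YY^*t$ is parallel to $z$, and multiplying $Y'$ by $\Pi_z$ gives the Mode~A update.
\end{proof}

\subsection{Conclusion}

Fix $\cU$. We show by induction that $\mX_k\mX_k^\top$ and $\mY_k\mY_k^\top$ induce the restrictions, to the reducing subspace $\cH_\cU$, of a realization $(A_k,B_k)$ of the $k$th state, and that this pair agrees with $(A_1,B_1)$ on $\cH_\cU^\perp$. Lemma~\ref{lem:model} starts the induction.

On $\cH_\cU^\perp$, the pair agrees with a realization of the signal-free state $(I,I,0)$. By Lemma~\ref{lem:step}(i), the spectral radius of $A_kB_k$ there is at most $\xi_+$. On $\cH_\cU$, the spectral radius is $\lim_\cU\hat\xi_k$. If $\lambda_k>\tau$, parts (i) and (ii) of the lemma give $\lim_\cU\hat\xi_k=\xi(\lambda_k)$. If $\lambda_k=\tau$, part (i) gives the upper bound. The lower bound then holds because $\mX_k^\top\mY_k$ is a bounded-rank perturbation of $\mX^\top\mY$, whose limiting distribution has right edge $\xi_+$.

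The sequence $\hat t_k$ thus defines a vector $t\in\cH_\cU$ that satisfies the hypotheses of part (iii). By simplicity, we may multiply $t$ by a phase so that $x$ is the real vector of Definition~\ref{def:rec}. The vectors $t$ and $B_kt$ are nonzero and lie in $\cH_\cU$. Hence the deflation projections pass to the limit and act as the identity on $\cH_\cU^\perp$. Part (iii) completes the induction and identifies $\zeta_k$. The limits do not depend on $\cU$, so they are ordinary limits.

It remains to check simplicity under the last hypothesis of the theorem. We claim that, along the induction, the spectral subspace of $K=X^*BX$ for $(\xi_+,\infty)$ has dimension at most one. By Lemma~\ref{lem:step}(ii), this suffices. At the first step, the claim follows from the min--max principle and \eqref{eq:sos}, written with $\tau$ in place of $\lambda$. If it holds at some step, then $\|K-\xi uu^*\|\le\xi_+$. For PLS2, the computation \eqref{eq:kernel} gives the next kernel
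\begin{equation}\label{eq:Kprime}
K'=(K-\xi uu^*)+\xi\gamma\gamma^*,\qquad\gamma=X^*t/\|t\|^2-u .
\end{equation}
For Mode~A, the next cross-product is $(X^*Y-\sqrt\xi\,uv^*)+\sqrt\xi\,\gamma\tilde\gamma^*$, where $\tilde\gamma=Y^*z/\|z\|^2-v$. In both cases a rank-one term is added to an operator without outliers, so the claim persists. \qed

\section{Proof of Proposition~\ref{prop:return}}\label{app:return}

(i) If $\lambda=\tau$, then $x=0$, and $t,w,d,z\in\Span(g,h)$. The next state is the direct sum of the old state and a two-dimensional block. On this block, $C'\preceq\Pi_t$ and $D'\preceq I$. Also $\Pi_tH'\Pi_t\preceq bI$, because $d$ is parallel to $t$. The eigenvalues of $C'G'(\tau)$ on the block are therefore at most $1+b\tau/(\tau+b)<1+\tau$. Hence $\lambda'=\tau$.

(ii) We first record a fact that is also used in the next two appendices.

\begin{lemma}\label{lem:isom}
In one step, with $C$ extended to $\Span(g,h)$, we have $\ip tw_C=1+a/\lambda$. The map $\Pi_t$ is an isometry from the hyperplane $\{y\in\ran C:\ip yw_C=0\}$, with the norm $\|\cdot\|_C$, onto $\ran C'=\ran C\cap t^\perp$, with the norm $\|\cdot\|_{C'}$.
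\end{lemma}
\begin{proof}
We have $t\in\ran C$ and $\ip tw_C=\|w\|_C^2+\sqrt aw_g=1+a/\lambda$. Since $\|w\|_C=1$, the hyperplane is the range of $C-ww^\top$, and this matrix induces the norm $\|\cdot\|_C$ on it. The hyperplane does not contain $t$, so $\Pi_t$ is injective on it. The claim follows from the definition of $C'$.
\end{proof}

By induction, the $t_k$ are mutually orthogonal, and $\ran C_k$ is the orthogonal complement of $t_1,\dots,t_{k-1}$. Let $\Pi_k$ be the projection on this complement. A second induction gives
\[
C_k\preceq\Pi_k(I+\Theta_X)\Pi_k,\qquad \Pi_k\preceq D_k=I+\Theta_Y-\sum_{j<k}d_jd_j^\top .
\]
For the lower bound, use $y^\top D'y=\min_\alpha(y-\alpha t)^\top D(y-\alpha t)$. For $y\in\ran C_k$, it follows that $\sum_{j<k}\ip{d_j}y^2\le y^\top\Theta_Yy$. Since $H_k=\sum_{j<k}z_jz_j^\top$, where $z_j=d_j+\sqrt bh_j$ and the $h_j$ are orthonormal,
\begin{equation}\label{eq:DH}
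y^\top D_ky\le\|y\|^2+y^\top\Theta_Yy,\qquad y^\top H_ky\le\bigl((y^\top\Theta_Yy)^{1/2}+\sqrt b\,\|y\|\bigr)^2 .
\end{equation}

Take $y=x=x_k$, and put $E=x^\top(\Theta_X+\Theta_Y)x=t_k^\top(\Theta_X+\Theta_Y)t_k$. Then
$x^\top Hx\le(1+2b/\tau)E+(b+\tau/2)\|x\|^2$.
Also, $2\|x\|^2\le\|x\|_C^2+x^\top Cx$ gives $\|x\|^2\le\|x\|_C^2+E$. Consequently,
\[
(1+\lambda)\|x\|_C^2=x^\top G(\lambda)x\le\Bigl(1+\frac{\lambda(b+\tau/2)}{\lambda+b}\Bigr)\|x\|_C^2+cE,
\]
and so $\lambda^2\|x\|_C^2/(\lambda+b)\le cE$. On the other hand, $x^\top G(\lambda)x$ is at least the left side of the normalization in \eqref{eq:x}. This gives
\[
\|x\|_C^2\ge\frac{P(\lambda)}{\lambda^2(\lambda+b)}\ge\frac{\lambda-\tau}{\lambda+b},
\]
because $P(\lambda)=(\lambda-\tau)(\lambda^2+\tau\lambda+2ab/\tau)$. This proves \eqref{eq:energy}. Finally, $\|t_k\|\le\|w_k\|+\sqrt a\le\|C_1\|^{1/2}+\sqrt a$, and the bound on the sum follows from Bessel's inequality. \qed

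\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

The dimension of the state grows with $k$, so we need an expansion of one step that is uniform in the dimension.

\subsection{One step near the threshold}

On $\ran C$, equipped with $\|\cdot\|_C$, consider the quadratic form
\[
Q_\mu(y)=(1+\mu)\|y\|_C^2-y^\top G(\mu)y .
\]
Then $\lambda$ is the least $\mu\ge\tau$ for which $Q_\mu\ge0$. Suppose that $\eps=\lambda-\tau>0$, and write $x=\varrho\bar x$ with $\|\bar x\|_C=1$, so that $\bar x\in\ker Q_\lambda$. Put
\[
\kappa=\|\bar x\|^2,\qquad\eta=\bar x^\top H\bar x,\qquad \Delta_0=\tau-ab^2/\tau^3>0 .
\]
Let $\Delta$ be the minimum of $\Delta_0$ and the second smallest eigenvalue of $Q_\tau$, with $\Delta=\Delta_0$ in dimension one. Primes refer to the next state.

\begin{lemma}\label{lem:local}
Fix $M,\Delta_*>0$. Suppose that $\|C\|,\|D\|\le M$, that $\Delta\ge\Delta_*$, and that $\eps>0$ is small enough. Then a PLS2 step satisfies
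\[
\eps'=\max\{0,\ \chi(\kappa,\eta)\,\eps+\mathcal O(\eps^2)\},\qquad\Delta'\ge\Delta-\mathcal O(\sqrt\eps),
\]
and, if $\eps'>0$, $|\kappa'-\kappa|+|\eta'-\eta|=\mathcal O(\eps)$. The function $\chi(\kappa,\eta)$ is Lipschitz on the range of possible values, and $\chi(1+\theta,0)$ is given by \eqref{eq:chi}. All constants depend only on $a,b,M,\Delta_*$.
\end{lemma}
\begin{proof}
\emph{Normalization.} The forms $\|y\|^2$, $y^\top Dy$ and $y^\top Hy$ are $\mathcal O(\|y\|_C^2)$ on $\ran C$, the last because $Q_\lambda\ge0$. Since $\bar x^\top D\bar x=1+\lambda-\lambda\eta/(\lambda+b)\ge0$, equation \eqref{eq:x} gives
\begin{equation}\label{eq:rho}
\varrho^2=\frac{P(\lambda)}{\lambda^2(\lambda+b)J},\qquad
J:=\partial_\mu Q_\mu(\bar x)\big|_{\mu=\lambda}=1-\frac{b\eta}{(\lambda+b)^2}\ge\frac{\lambda^2-b}{\lambda(\lambda+b)} .
\end{equation}
In particular, $\varrho^2\asymp\eps$.

\emph{The next form.} By Lemma~\ref{lem:isom}, each vector of $\ran C'$ is uniquely $\Pi_t\tilde y$, with $\tilde y=y+f$, where $y$ lies in the unextended range of $C$, $f\in\Span(g,h)$, and $\ip{\tilde y}w_C=0$. Definition~\ref{def:rec} and \eqref{eq:ids} give
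\[
\begin{gathered}
D't=0,\qquad H't=Hx+(1+b/\lambda)\delta z,\\
CH't=(1+b/\lambda)(1+\lambda)w,\qquad t^\top H't=\xi(\lambda).
\end{gathered}
\]
Hence $\tilde y^\top H't=0$, that is, $\ip z{\tilde y}=-y^\top Hx/((1+b/\lambda)\delta)$. Put $\varphi=\ip ft$. Then
\begin{equation}\label{eq:Hnew}
(\Pi_t\tilde y)^\top H'(\Pi_t\tilde y)=y^\top Hy+Z,\qquad
Z=\frac{(y^\top Hx)^2}{(1+b/\lambda)^2\delta^2}+\frac{\xi(\lambda)(\varphi+\ip yx)^2}{\|t\|^4},
\end{equation}
and we obtain the exact formula
\begin{equation}\label{eq:Qnew}
Q'_\mu(\Pi_t\tilde y)=Q_\mu(y)+\mu\|f\|^2+\frac{(\varphi+y^\top Dx)^2}{\delta^2}-\frac{\mu}{\mu+b}Z .
\end{equation}

Let $t_\perp,w_\perp$ be the components of $t,w$ in $\Span(g,h)$. They are linearly independent, and $f$ is determined by $\ip f{t_\perp}=\varphi$ and $\ip f{w_\perp}=-\ip yx_C$. So $(y,\varphi)$ are coordinates on $\ran C'$. Put $T=(\tau^2-a)/b$. By \eqref{eq:P}, \eqref{eq:t} and \eqref{eq:ids}, up to errors $\mathcal O(\eps)$,
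\[
\delta^2=\|t\|^2=T,\qquad \xi(\lambda)=(1+b/\tau)^2T,\qquad\|w_\perp\|=1,\qquad\ip{t_\perp}{w_\perp}=1+a/\tau,
\]
and the Gram determinant of $(t_\perp,w_\perp)$ is $abT/\tau^2$. Define the bounded linear map
\[
\ell(y)=\bigl(\ip y{\bar x}_C,\ \ip y{\bar x},\ y^\top D\bar x,\ y^\top H\bar x\bigr).
\]
For $\mu=\tau+\mathcal O(\eps)$, formula \eqref{eq:Qnew} is $Q_\mu(y)$ plus a quadratic form in the five variables $(\varrho\ell(y),\varphi)$. The coefficients of this form are within $\mathcal O(\eps)$ of those of
\begin{multline*}
\mathcal R(\ell,\varphi)=\tau\ell_1^2+\frac1T\Bigl[\frac{\tau^3}{ab}\Bigl(\varphi+\frac{\tau+a}{\tau}\ell_1\Bigr)^2
-\frac{\tau+b}{\tau}(\varphi+\ell_2)^2\\
+(\varphi+\ell_3)^2-\frac{\tau^3\ell_4^2}{(\tau+b)^3}\Bigr].
\end{multline*}
The coefficient of $\varphi^2$ in $\mathcal R$ is $c_0\Delta_0>0$, where $c_0=\tau^2/(abT)$. Moreover, $Q'_\tau$ and $\|\cdot\|^2_{C'}$ differ from $Q_\tau(y)+c_0\Delta_0\varphi^2$ and $\|y\|_C^2+c_0\varphi^2$ by forms of norm $\mathcal O(\sqrt\eps)$. The min--max principle gives the bound on $\Delta'$.

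\emph{Perturbation.} Minimize \eqref{eq:Qnew} over $\varphi$. The resulting form in $y$ is nonnegative exactly when $Q'_\mu$ is. It differs by $\mathcal O(\eps)$ from $Q_\lambda$, which has kernel $\R\bar x$ and spectral gap at least $\Delta_*/2$. By first-order perturbation theory, its lowest eigenvector is $\bar x+\mathcal O(\eps)$ and its lowest eigenvalue is
\[
J(\mu-\lambda)+\varrho^2\Psi(\kappa,\eta)+\mathcal O(\eps^2),
\]
where
\[
\Psi(\kappa,\eta)=\min_\varphi\mathcal R\Bigl(\bigl(1,\kappa,1+\tau-\tfrac{\tau\eta}{\tau+b},\eta\bigr),\varphi\Bigr).
\]
By \eqref{eq:rho}, this eigenvalue equals $J[\mu-\tau-\chi(\kappa,\eta)\eps+\mathcal O(\eps^2)]$, with
\begin{equation}\label{eq:chigen}
\chi(\kappa,\eta)=1-\frac{P'(\tau)\,\Psi(\kappa,\eta)}{\tau^2(\tau+b)\bigl(1-b\eta/(\tau+b)^2\bigr)^2}.
\end{equation}
This function is bounded and Lipschitz, by the lower bound on $J$. Applying the expansion for $\tau\le\mu\le\tau+(1+\sup|\chi|)\eps$ gives the formula for $\eps'$. If $\eps'>0$, the kernel of $Q'_{\lambda'}$ is spanned by a vector $\Pi_t\tilde y$ with $y=\bar x+\mathcal O(\eps)$ and $f=\mathcal O(\sqrt\eps)$. Then $\|\tilde y\|_C^2=1+\mathcal O(\eps)$, $\|\Pi_t\tilde y\|^2=\kappa+\mathcal O(\eps)$, and $Z=\mathcal O(\eps)$ in \eqref{eq:Hnew}. This gives the bounds on $\kappa'$ and $\eta'$.

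\emph{Value of the multiplier.} Take $\kappa=1+\theta$ and $\eta=0$, and substitute $\varphi=\psi-1$:
\[
T\Psi=\tau T+\min_\psi\Bigl[\frac{\tau^3}{ab}\Bigl(\psi+\frac a\tau\Bigr)^2+(\psi+\tau)^2-\frac{\tau+b}\tau(\psi+\theta)^2\Bigr].
\]
With $\theta_0=a\tau(\tau+b)/(\tau^3+ab)$, the first two squares add up to
\[
\frac{\tau(\tau^2-a)^2}{\tau^3+ab}+\frac{\tau^3+ab}{ab}(\psi+\theta_0)^2 .
\]
Minimizing, and using $T=(\tau^2-a)/b$, gives
\[
\Psi=\frac{\tau^3(\tau+b)}{\tau^3+ab}-\frac{b(\tau^3+ab)(\tau+b)}{(\tau^2-a)(\tau^4-ab^2)}(\theta-\theta_0)^2 .
\]
Since $P'(\tau)=2(\tau^3+ab)/\tau$, formula \eqref{eq:chigen} reduces to \eqref{eq:chi}.
\end{proof}

\subsection{Iteration}

Near the critical pair, all steps are simple by Theorem~\ref{thm:limit}. We have $\|C_k\|\le\|C_1\|$ and $\|D_k\|\le\|D_1\|$ for all $k$. Also $\eta_1=0$, and $\Delta_1\ge2\Delta_*$ for a fixed $\Delta_*>0$. As the pair tends to the critical one, $\eps_1\to0$ and $\kappa_1\to1+\theta$. If $\chi<0$, Lemma~\ref{lem:local} gives $\eps_2=0$, and Proposition~\ref{prop:return}(i) proves (i).

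Otherwise, choose a compact interval $\mathcal I\subset(0,\infty)\setminus\{1\}$ with $\chi$ in its interior. Call step $k$ \emph{good} if
\[
0<\eps_k\le\eps_0,\qquad\Delta_k\ge\Delta_*,\qquad|\kappa_k-1-\theta|+\eta_k\le\alpha_0 .
\]
If $\alpha_0$ and $\eps_0$ are small enough, a good step has $\eps_{k+1}/\eps_k\in\mathcal I$. If steps $1,\dots,k$ are good, comparison with a geometric series gives $\sum_{j\le k}\sqrt{\eps_j}=\mathcal O(\sqrt{\eps_0})$, uniformly in $k$. Fix $\alpha_0$, take $\eps_0$ small in terms of it, and start with $\eps_1\le\eps_0$ and $|\kappa_1-1-\theta|\le\alpha_0/2$. Summing the errors in Lemma~\ref{lem:local} shows that step $k+1$ is then good, unless $\eps_{k+1}>\eps_0$.

If $\chi<1$, all steps are therefore good, and $\eps_k$ is positive and decreasing. The pair $(\kappa_k,\eta_k)$ converges, with error $\mathcal O(\sum_{j\ge k}\eps_j)=\mathcal O(\eps_k)$. Thus $\eps_{k+1}/\eps_k=\chi_\infty+\mathcal O(\eps_k)$, where $\chi_\infty=\chi(\kappa_1,0)+\mathcal O(\eps_1)$. Since $\sum_k\eps_k<\infty$, the ratio $\eps_k/\chi_\infty^k$ has a positive limit. As $\xi'(\tau)=0$ and $\xi''(\tau)>0$, this proves (ii).

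If $\chi>1$, then $\eps_k$ grows with ratios in $\mathcal I$ until the first index $K$ such that $\eps_K>\eps_0$. So $K\asymp\log(1/\eps_1)$ and $\xi_K\ge\xi(\tau+\eps_0)$. Finally, \eqref{eq:energy} gives $\eps_0\le c\|\Theta_X+\Theta_Y\|\,\|t_K\|^2\zeta_K$, and $\|t_K\|$ is bounded. This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

\subsection{Preliminary bounds}

In this subsection, $\Theta_X$ is arbitrary. Let $y$ lie in the extended range of $C$, and put $\alpha=\ip yw_C/(1+a/\lambda)$, so that $|\alpha|\le\|y\|_C$. By Lemma~\ref{lem:isom} and $t=w+\sqrt ag$,
\begin{equation}\label{eq:inverse}
\|\Pi_ty\|_{C'}^2=\|y-\alpha t\|_C^2=\|y\|_C^2-2\sqrt a\,\alpha y_g+(a-1)\alpha^2 .
\end{equation}

\begin{lemma}\label{lem:N}
The nonzero eigenvalues of $C_k$ are at least $1/N_k$, where $N_k=1/(1-a)$ if $a<1$, and $N_k=1+a+\dots+a^{k-1}$ if $a\ge1$.
\end{lemma}
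\begin{proof}
We argue by induction, starting from $C_1\succeq I$. Let $y\in\ran C'$, so that $\Pi_ty=y$. If $a<1$, then \eqref{eq:inverse} gives
\[
\|y\|_{C'}^2\le\|y-y_gg\|_C^2+y_g^2+\frac a{1-a}y_g^2\le\frac{\|y\|^2}{1-a}.
\]
If $a\ge1$, apply \eqref{eq:inverse} to $y^\circ=y-(y_g/t_g)t$, whose $g$-coordinate vanishes. This gives $\|y\|_{C'}^2\le a\|y^\circ\|_C^2$. Since $\|t-t_gg\|_C\le\|w\|_C=1$ and $t_g\ge\sqrt a$,
\[
\|y^\circ\|_C\le\sqrt{N_k}\,\|y-y_gg\|+|y_g|/\sqrt a\le\sqrt{N_k+1/a}\;\|y\| .
\]
The claim follows from $N_{k+1}=aN_k+1$.
\end{proof}

Suppose now that $\Theta_Y=\theta ee^\top$ for a unit vector $e$, and put $\vartheta=\sqrt{1+\theta}-1$. In the realization of Appendix~\ref{app:limit}, $Y=I+\sqrt bL+\vartheta ee^*$ and $\sqrt{\xi_k}=\|X_k^*Y\|$. Put $y_k=\Pi_ke$ and $\omega_k=\|X_k^*e\|$. Since $e\perp\ran R$, we have $\omega_k^2=e^\top C_ke=y_k^\top C_ky_k$. The triangle inequality gives
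\begin{equation}\label{eq:sigma}
\bigl|\sqrt{\xi_k}-\vartheta\omega_k\bigr|\le(1+\sqrt b)\bigl(\max\{1,\|C_k\|\}^{1/2}+\sqrt a\bigr).
\end{equation}

\subsection{Lower bounds}

From now on $\Theta_X=0$, so $X=I+\sqrt aR$ and $C_k\preceq I$. The right side of \eqref{eq:sigma} is $M=(1+\sqrt a)(1+\sqrt b)$. All the scores $t_k$ lie in $\ran X$. Put $\nu=\min(a,1/a)$. By Lemma~\ref{lem:N},
\[
\omega_k^2\ge\|y_k\|^2/N_k\ge\|y_k\|_{C_k}^2/N_k^2 .
\]
If $a\le1$, then \eqref{eq:inverse} with $y_g=0$ gives $\|y_k\|_{C_k}^2\ge a^{k-1}$, with equality if $a=1$. If $a>1$, the vector $f=\sum_{j\ge0}(-1/\sqrt a)^jR^je$ satisfies $X^*f=0$, $\ip fe=1$ and $\|f\|^2=a/(a-1)$. Hence $\ip f{y_k}=1$ and $\|y_k\|^2\ge1-1/a$.

Thus $\omega_k^2\ge c\nu^k$ if $a\ne1$, and $\omega_k\ge1/k$ if $a=1$. With \eqref{eq:sigma} and $\vartheta\sim\sqrt\theta$, this proves both lower bounds on $\mathcal N(\theta)$.

\subsection{Upper bound for $a\ne1$}

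We first show that $\|\gamma\|^2\le\nu$ in \eqref{eq:Kprime}, at every step. In the current realization, $\|t\|^2\gamma$ is the part of $X^*t$ orthogonal to $u$, and $R^*t$ is parallel to $u$. Hence
\[
\|t\|^4\|\gamma\|^2=t^\top Ct-\ip tw^2 .
\]
If $a>1$, this gives $\|\gamma\|^2\le\|t\|^{-2}\le t_g^{-2}\le1/a$.

If $a<1$, the nonzero eigenvalues of $C$ lie in $[1-a,1]$. Therefore $\beta=\|w\|^2$ lies in $[1-a,1]$, and $\|t\|^2=\beta+a+2a/\lambda\ge1$. Also $C+(1-a)C^\dagger\preceq(2-a)I$, which gives $w^\top Cw\le(2-a)\beta-(1-a)$. Using $t=w+\sqrt ag$ and $w_g=\sqrt a/\lambda$, we get
\[
\begin{aligned}
t^\top Ct-\ip tw^2&=w^\top Cw+a+2a/\lambda-(\beta+a/\lambda)^2\\
&\le a+(1-\beta)(\|t\|^2-1)\le a\|t\|^2 .
\end{aligned}
\]
So $\|\gamma\|^2\le a$ in this case.

By \eqref{eq:Kprime}, $\xi_{k+1}\le\xi_++\nu\xi_k$. Since $\xi_1=\mathcal O(\theta)$, we have $\xi_{k_0}=\mathcal O(1)$ at $k_0=\lceil\log\theta/|\log a|\rceil$. By \eqref{eq:sigma}, $\theta\omega_{k_0}^2=\mathcal O(1)$. The initial operator $X=I+\sqrt aR$ is bounded below by $|1-\sqrt a|$, and $\|X^*y_{k_0}\|=\omega_{k_0}$. So the projection of $y_{k_0}$ on $\ran X$ has norm at most $\omega_{k_0}/|1-\sqrt a|$. For $k\ge k_0$, the scores are bounded orthogonal vectors of $\ran X$, and $\ip e{t_k}=\ip{y_{k_0}}{t_k}$. By \eqref{eq:energy} and Bessel's inequality,
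\[
\sum_{k\ge k_0}(\lambda_k-\tau)\le c\,\theta\sum_{k\ge k_0}\ip e{t_k}^2\le c\,\theta\omega_{k_0}^2=\mathcal O(1).
\]
Only $\mathcal O(1)$ of these components can exceed $\xi_*$, so $\mathcal N(\theta)\le k_0+\mathcal O(1)$.

\subsection{Upper bound for $a=1$}

Put $E_k=\|y_k\|^2$. Since $\|y_k\|_{C_k}=1$, the Cauchy--Schwarz inequality gives $E_k\le\omega_k$. We have $\|t_k\|\le2$ and
$\sqrt{\xi_k}=\|Y^*t_k\|\le\vartheta|\ip e{t_k}|+M$.
With \eqref{eq:sigma}, this gives $|\ip e{t_k}|\ge E_k-2M/\vartheta$. As long as $E_k\ge4M/\vartheta$,
\[
E_{k+1}=E_k-\frac{\ip e{t_k}^2}{\|t_k\|^2}\le E_k-\frac{E_k^2}{16},
\]
so $1/E_k$ increases by at least $1/16$ at each step. Hence $E_{k_0}<4M/\vartheta$ for some $k_0=\mathcal O(\sqrt\theta)$. By \eqref{eq:energy} and Bessel's inequality,
\[
\sum_{k\ge k_0}(\lambda_k-\tau)\le c\,\theta E_{k_0}=\mathcal O(\sqrt\theta).
\]
Therefore $\mathcal N(\theta)=\mathcal O(\sqrt\theta)$. \qed

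\begin{thebibliography}{99}
\small
\bibitem{bbp} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e, \emph{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab., 33 (2005), pp.~1643--1697.
\bibitem{fock} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang, \emph{Matrix concentration and equivalent operators on Fock spaces}, arXiv:2610.01982, 2026.
\bibitem{bocchi} D.~Bocchi, G.~Biroli, C.~Cammarota, and F.~Ricci-Tersenghi, \emph{Discontinuous BBP transitions}, arXiv:2604.27992, 2026.
\bibitem{casaburi} P.~Casaburi and P.~Vivo, \emph{Eigenvalue crossings and discontinuous BBP transitions in spiked Euclidean random matrices}, arXiv:2611.15927, 2026.
\bibitem{dt} P.~Deift and T.~Trogdon, \emph{The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic}, arXiv:1901.09007, 2019.
\bibitem{ding} X.~Ding and T.~Trogdon, \emph{The conjugate gradient algorithm on a general class of spiked covariance matrices}, arXiv:2106.13902, 2021.
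\bibitem{dixmier} J.~Dixmier, \emph{$C^*$-Algebras}, North-Holland, 1977.
\bibitem{fsw} Z.~Fan, Y.~Sun, and Z.~Wang, \emph{Principal components in linear mixed models with general bulk}, Ann. Statist., 49 (2021); section numbers refer to arXiv:1903.09592.
\bibitem{missing} A.~Gj{\o}lbye, E.~Kargaard, I.~Kargaard, L.~Skerath, H.~Nassar, and L.~K. Hansen, \emph{Missing-data-induced phase transitions in spectral partial least squares}, arXiv:2601.21294, 2026.
\bibitem{helland} I.~S. Helland, \emph{On the structure of partial least squares regression}, Comm. Statist. Simulation Comput., 17 (1988), pp.~581--607.
\bibitem{hoskuldsson} A.~H\"oskuldsson, \emph{PLS regression methods}, J. Chemometrics, 2 (1988), pp.~211--228.
\bibitem{kunisky} D.~Kunisky, \emph{Lehner's operator norm formulas, semidefinite programming, and spiked matrix models}, arXiv:2606.14687, 2026.
\bibitem{lc} V.~L\'eger and F.~Chatelain, \emph{High-dimensional partial least squares: spectral analysis and fundamental limitations}, arXiv:2512.15684, 2025.
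\bibitem{lehner} F.~Lehner, \emph{Computing norms of free operators with matrix coefficients}, Amer. J. Math., 121 (1999), pp.~453--486.
\bibitem{lp} P.~Lenartowicz and H.~Plisiecki, \emph{Cheap and powerful tests for supervised subspaces: per-component inference for PLS}, arXiv:2609.36307, 2026.
\bibitem{male} C.~Male, \emph{The norm of polynomials in large random and deterministic matrices}, Probab. Theory Related Fields, 154 (2012), pp.~477--532.
\bibitem{mz} P.~Mergny and L.~Zdeborov\'a, \emph{Spectral thresholds in correlated spiked models and fundamental limits of partial least squares}, arXiv:2510.17561, revised version.
\bibitem{ns} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.
\bibitem{pt} E.~Paquette and T.~Trogdon, \emph{Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices}, arXiv:2007.00640, 2020.
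\bibitem{swain} A.~Swain, S.~A. Ridout, and I.~Nemenman, \emph{Distribution of singular values in large sample cross-covariance matrices}, preprint, 2025.
\bibitem{wegelin} J.~A. Wegelin, \emph{A survey of partial least squares (PLS) methods, with emphasis on the two-block case}, Technical Report 371, Department of Statistics, University of Washington, 2000.
\end{thebibliography}

\end{document}
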